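# Robust Rotation Synchronization via Rigidity of Cycle Inconsistencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as DESC and CEMP estimate corruption levels in group synchronization from one scalar per 3-cycle, its inconsistency. We ask how much is lost by reducing the measurements to these scalars. For $SO(D)$ with odd $D\ge 3$, and so for rotation averaging, we prove that the inconsistencies determine generic measurements up to a change of frame at each node, provided that all node neighborhoods are sufficiently tough. This fails for every even $D$. We deduce the sharp threshold for exact recovery of the corruption levels from the inconsistencies under the uniform corruption model. With edge probability $p$ and corruption probability $q$ bounded away from zero, it is
$$n/\log n=\max\{\tfrac32p^{-2},\;p^{-1}(1-q)^{-1}\}.$$
The best previous bound for this input was of order $p^{-2}(1-q)^{-2}$. On dense graphs, we approach the new exponent of $1-q$ in polynomial time.

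## 1. Introduction

In group synchronization, the nodes of a graph $G=([n],E)$ carry unknown elements $g_i^*$ of a group $\mathcal G$, and each edge carries a measurement $g_{ij}$ of $g_i^*g_j^{*-1}$. The measurements are exact on a set $E_g$ of clean edges and wrong on the remaining set $E_b$ of bad edges. For a bi-invariant metric $d$, the corruption level of an edge is
$$s_{ij}^*=d(g_{ij},\,g_i^*g_j^{*-1}).$$
Once these levels are known, a clean spanning tree gives the group elements up to a common factor.

The DESC method of Shi, Wyeth and Lerman (2022) estimates the corruption levels by a quadratic program. The measurements enter that program only through the cycle inconsistencies
$$d_{ij,k}=d(g_{ij}g_{jk}g_{ki},\,I),\qquad k\in C_{ij},$$
where $C_{ij}$ is the set of common neighbors of $i$ and $j$. The cycle $ijk$ is *good* for $ij$ if $ik$ and $jk$ are clean. In that case $d_{ij,k}=s^*_{ij}$, and DESC works by finding a good cycle for every edge.

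We ask what the input of DESC determines, whatever method is applied to it. In particular, **can the corruption level of an edge be recovered from the inconsistencies when the edge has no good cycle?** For uniformly distributed outliers, each inconsistency at such an edge is independent of its corruption level. We show that the answer is nevertheless positive, even when almost no edge has a good cycle. The information comes from the cycles whose three edges are all bad.

### 1.1 Previous Works

Guarantees are usually compared under the uniform corruption model (UCM). Here $G\sim G(n,p)$, each edge is bad independently with probability $q$, and the bad measurements are independent and Haar distributed. The sample complexity is the required size of $n/\log n$.

Cycle-edge message passing (CEMP) (Lerman and Shi, 2022) has the same input as DESC. Li, Shi and Lerman (2024) bounded its sample complexity by $O(p^{-2-\epsilon}(1-q)^{-14/3})$. Using longer cycles, they approached $p^{-1}(1-q)^{-7/3}$. For DESC, every global minimizer is exact with high probability when $n/\log n\ge 10p^{-2}(1-q)^{-2}$. This is the best bound we know for recovery from 3-cycle inconsistencies.

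The DESC bound was presented as optimal in $q$, by comparison with the information-theoretic rate $p^{-1}(1-q)^{-2}$. That rate concerns small finite groups, and it improves for large ones (Chen, Suh and Goldsmith, 2016). For a continuous group, a cycle is almost surely consistent only if it is clean. Given the full measurements, it therefore suffices that the clean graph be 2-edge-connected. This elementary argument needs products along long cycles, which are not part of the input of DESC.

In gauge theory, traces of products along closed walks are called Wilson loops. The loops of all closed walks determine the edge variables up to a change of frames (Lévy, 2004). For $SU(2)$, Cheng (2026) describes what the loops of all simple cycles determine. We use only 3-cycles, which need not even span the cycle space of our graphs.

Our proof borrows from the rigidity theory of bar frameworks, where counting transcendence degrees is a standard tool (Jackson, Jordán and Szabadka, 2006). The random ordering in §2.3 is adapted from Villányi's (2023) proof that highly connected graphs are globally rigid. The condition $np^2>\frac32\log n$, under which every edge lies in a 3-cycle, also governs the first homology of random clique complexes (Kahle, 2014; DeMarco, Hamm and Kahn, 2013). Like Kahle, we reach it through spectral estimates on node neighborhoods.

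### 1.2 This Work

Our contributions, for $SO(D)$ with odd $D\geq 3$, are as follows.

- We prove that 3-cycle inconsistencies determine generic measurements up to a change of frames (Theorem 2.4). The hypothesis is local, and its constant does not depend on $n$.
- We formulate a parameter-free program with the same input as DESC, and give conditions for exact recovery that do not require good cycles (Theorem 2.5).
- We find the sample complexity of this input under UCM, including the constant (Theorem 2.6). Once $np^2\ge(\frac32+\epsilon)\log n$, the inconsistencies tolerate as much corruption as the full measurements.
- For fixed $p$, we obtain exact recovery with polynomially many real operations when $1-q\ge n^{-1+\epsilon}$ (Corollary 2.7). DESC fails when $1-q=o(n^{-1/2})$.

All statements and proofs are in §2, and §3 discusses their limitations.

## 2. The Rigidity Framework

In §2.1 we fix notation, and in §2.2 we formulate the estimator. We prove the rigidity theorem in §2.3, apply it to exact recovery in §2.4, and treat computation in §2.5.

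### 2.1 Preliminaries

Unless stated otherwise, $\mathcal G=SO(D)$ for a fixed odd $D\ge3$. Let $\nu=\dim\mathcal G$ and $N=D^2$. We use $\langle a,b\rangle=\operatorname{tr}(ab^\top)$ and $d(a,b)=\|a-b\|_F$, so that $d(a,b)^2=2D-2\langle a,b\rangle$ on $\mathcal G$. On $SO(3)$ the geodesic distance is an increasing function of $d$, so our recovery theorems also hold for that metric. We write w.h.p. for "with probability tending to 1 as $n\to\infty$".

A *labeling* $x$ assigns $x_{ij}\in\mathcal G$ to each oriented edge, with $x_{ji}=x_{ij}^{-1}$. We write $x_{ijk}=x_{ij}x_{jk}x_{ki}$, so that
$$\operatorname{tr}x_{ijk}=\langle x_{ij},\,x_{ik}x_{kj}\rangle. \tag{1}$$
Labelings $x$ and $h$ are *indistinguishable* if $\operatorname{tr}x_{ijk}=\operatorname{tr}h_{ijk}$ for all 3-cycles. They are *gauge equivalent* if $x_{ij}=\gamma_ih_{ij}\gamma_j^{-1}$ for some $\gamma_1,\dots,\gamma_n\in\mathcal G$. Gauge equivalent labelings are indistinguishable.

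For a field $F\subset\mathbb R$ and $z\in\mathcal G^m$, let $F(z)$ be the field generated over $F$ by the matrix entries. We call $z$ *generic over $F$* if $\operatorname{trdeg}(F(z)/F)$ takes its largest possible value $m\nu$, and *generic* if this holds for $F=\mathbb Q$. A labeling is generic if the tuple of its labels, one per edge, is generic. We use three facts.

**(G1)** A tuple $z$ is generic over $F$ if and only if every polynomial over $F$ that vanishes at $z$ vanishes on $\mathcal G^m$. This holds because $\mathcal G^m$ is an irreducible variety defined over $\mathbb Q$. In particular, almost every tuple is generic. Since $\mathcal G$ spans $\mathbb R^{D\times D}$, so do any $N$ members of a generic tuple.

**(G2)** Subtuples of generic tuples are generic. Inverting a member, or multiplying it on either side by another member, preserves the generated field and hence genericity. Thus, for a generic labeling $h$, the tuple $(h_{ik}h_{kj})_{k\in C_{ij}}$ is generic for each edge $ij$. So is the tuple of the $h_{ijk}$, one per 3-cycle through a fixed node $i$.

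**(G3)** If $(z_1,\dots,z_m)$ is generic and $\operatorname{trdeg}(F/\mathbb Q)\le t$, then at most $t$ of the individual $z_l$ fail to be generic over $F$. Indeed, if $b$ of them fail, adjoining these to $F$ gives $b\nu\le t+b(\nu-1)$.

We also use a classical theorem. On a compact connected simple Lie group with its Killing metric, every isometry fixing the identity is an automorphism, possibly composed with inversion (see Dolcetti and Pertici, 2021). For odd $D$, the group $SO(D)$ is nonabelian, has trivial center, and has only inner automorphisms. Each such isometry therefore equals
$$z\mapsto\gamma z^{\sigma}\gamma^{-1}\quad\text{for a unique pair }(\gamma,\sigma)\in\mathcal G\times\{\pm1\}. \tag{2}$$

### 2.2 Formulation and Motivation

DESC chooses a probability vector $\boldsymbol p_{ij}$ on each $C_{ij}$, sets $s_{ij}=\sum_k\boldsymbol p_{ij}(k)d_{ij,k}$, and minimizes $\sum_{ij}\sum_k\boldsymbol p_{ij}(k)(s_{ik}+s_{jk})$. Its need for good cycles is a property of the program itself.

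**Proposition 2.1.** *Under UCM, almost surely, DESC is either infeasible or has a global minimizer with $s_{ij}\ne s_{ij}^*$ on every edge that has no good cycle.*

*Proof.* The objective is affine in each $\boldsymbol p_{ij}$ separately. Hence some global minimizer has all $\boldsymbol p_{ij}$ at vertices of their simplices, and then each $s_{ij}$ equals some $d_{ij,k}$. If $ijk$ is not good for $ij$, then $g_{ik}g_{kj}$ is Haar distributed and independent of $g_{ij}$. Thus $d_{ij,k}\neq s^*_{ij}$ almost surely. ∎

An edge has a good cycle with probability at most $np^2(1-q)^2$. When this tends to zero, the minimizer above is wrong on almost all edges.

To use the other cycles, consider the *error labeling*
$$h_{ij}=g_i^{*-1}g_{ij}g_j^*. \tag{3}$$
It is gauge equivalent to $g$, equals $I$ exactly on $E_g$, and satisfies $d(h_{ij},I)=s_{ij}^*$. We look for the sparsest error labeling that explains the inconsistencies:
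$$\min_x\ |\{ij\in E:x_{ij}\ne I\}|\quad\text{subject to}\quad d(x_{ijk},I)=d_{ij,k}\ \text{ for all 3-cycles}. \tag{4}$$
The estimate is $\widehat s_{ij}=d(x_{ij},I)$. To analyze it, we must describe the feasible set of (4).

### 2.3 Rigidity of Cycle Inconsistencies

The *link* $\operatorname{lk}(i)$ is the subgraph induced on the neighbors of $i$. A graph is *$K$-tough* (Chvátal, 1973) if every node set whose deletion leaves $c\ge2$ components has size at least $Kc$. We call $G$ *locally $K$-tough* if every edge lies in at least $K$ 3-cycles and every link is $K$-tough.

Complete graphs on at least $K+2$ nodes qualify. So do unit disk graphs with $5K$-connected links, since those links have independence number at most 5.

Fix an integer $K=K(D)$ such that
$$K>N^2,\qquad K\ge22\nu(2\nu+1),\qquad(\nu+1)\int_0^1\Pr\big(\mathrm{Bin}(K,t^2)<N\big)\,dt\le\frac1{10}. \tag{5}$$
This is possible because the integral tends to zero as $K\to\infty$.

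The first lemma bounds the freedom of one edge in a pair of indistinguishable labelings.

**Lemma 2.2.** *Let $a_1,\dots,a_m,a_1',\dots,a_m'\in\mathcal G$ have entries in a field $F\subset\mathbb R$, and let the $a_l$ span $\mathbb R^{D\times D}$. Suppose that $y,y'\in\mathcal G$ satisfy $\langle a_l,y\rangle=\langle a_l',y'\rangle$ for all $l$. Then $\operatorname{trdeg}(F(y,y')/F)\le\nu$. If equality holds, then $\langle a_k,a_l\rangle=\langle a_k',a_l'\rangle$ for all $k,l$.*

*Proof.* Choosing a basis among the $a_l$ and solving for $y$ gives $y=My'$, where $M$ is a linear map defined over $F$. Thus $F(y,y')=F(y')$, which proves the bound.

If equality holds, then $y'$ is generic over $F$. The conditions
$$Mz\in\mathcal G,\qquad\langle a_l,Mz\rangle=\langle a_l',z\rangle\quad(l=1,\dots,m)$$
are polynomial equations over $F$ that hold at $z=y'$. By (G1), they hold for every $z\in\mathcal G$. Taking $z=a_l'$ gives $\langle a_l,Ma_l'\rangle=D$, so $Ma_l'=a_l$ for every $l$. Taking $z=a_k'$ then gives the claim. ∎

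Now let $h$ be any generic labeling, and let $x$ be indistinguishable from it. For an edge $ij$ and $k\in C_{ij}$, write $a_k=h_{ik}h_{kj}$ and $a_k'=x_{ik}x_{kj}$. Call $ij$ *coherent* if
$$\langle a_k,a_l\rangle=\langle a_k',a_l'\rangle\quad\text{for all }k,l\in C_{ij}.$$
This says that each 4-cycle $ikjl$ has the same inconsistency under $h$ and $x$. The condition is symmetric in $i$ and $j$, and it is gauge invariant.

**Lemma 2.3.** *If $ij$ is coherent and $|C_{ij}|>N^2$, then there are $\gamma_{ij},\gamma_{ji}\in\mathcal G$ and $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$ such that*
$$x_{ij}=\gamma_{ij}h_{ij}\gamma_{ji}^{-1},\qquad x_{ijk}=\gamma_{ij}\,h_{ijk}^{\sigma_{ij}}\,\gamma_{ij}^{-1}\quad(k\in C_{ij}), \tag{6}$$
*and the same holds with $i$ and $j$ exchanged.*

*Proof.* By (1) and coherence, the families $(h_{ij},(a_k)_k)$ and $(x_{ij},(a_k')_k)$ have the same Gram matrix. Hence an orthogonal map $M$ of $\mathbb R^{D\times D}$ sends the first to the second. It has $N^2$ entries, so by (G2) and (G3) some $a_k$ is generic over $\mathbb Q(M)$. Since $Ma_k\in\mathcal G$, (G1) gives $M\mathcal G\subseteq\mathcal G$. Equality follows, because a distance-preserving self-map of a compact metric space is onto.

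The Frobenius inner product induces a multiple of the Killing metric on $\mathcal G$. Thus $\psi(z)=M(zh_{ij})\,x_{ji}$ is an isometry of $\mathcal G$ fixing $I$. Let $(\gamma_{ij},\sigma_{ij})$ be its pair in (2). The map $\psi$ sends $h_{ijk}^{-1}=a_kh_{ji}$ to $a_k'x_{ji}=x_{ijk}^{-1}$, which gives the second identity in (6).

The first identity holds on setting $\gamma_{ji}=x_{ji}\gamma_{ij}h_{ij}$. The exchanged identities follow from $x_{jik}=x_{ji}x_{ijk}^{-1}x_{ij}$ and the same formula for $h$. ∎

We call $(\gamma_{ij},\sigma_{ij})$ the *frame* of $ij$ at $i$. The next proof shows that many distinct frames force many incoherent edges, while a dimension count allows only few.

**Theorem 2.4.** *Let $G$ be locally $K$-tough and let $h$ be a generic labeling. Then every labeling $x$ that is indistinguishable from $h$ is gauge equivalent to $h$.*

*Proof.* Let $U$ be the set of incoherent edges, and let $u_i$ be the number of them at $i$. Choose frames for all coherent edges by Lemma 2.3. Let $r_i$ be the number of distinct frames at $i$, and put $R=\sum_i\max(r_i-1,0)$.

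Replacing $x_{ij}$ by $\beta_i^{-1}x_{ij}\beta_j$ replaces $\gamma_{ij}$ by $\beta_i^{-1}\gamma_{ij}$. We may therefore assume that, whenever $r_i\geq1$, one frame at $i$ has $\gamma_{ij}=I$. The frames at $i$ then generate a field $F_i$ of transcendence degree at most $\nu(r_i-1)$.

*Step 1: $2|U|\ge21\nu R$.* Fix $i$ with $r=r_i\ge2$. Partition the nodes $j$ for which $ij$ is coherent into $r$ classes, according to the frame of $ij$ at $i$. Call an edge of $\operatorname{lk}(i)$ *crossing* if it joins two classes, and let $b$ be the number of crossing edges.

For a crossing edge $jk$, apply (6) to both $ij$ and $ik$. Since $x_{ikj}=x_{ijk}^{-1}$ and $h_{ikj}=h_{ijk}^{-1}$, we get
$$\gamma_{ij}\,h_{ijk}^{\sigma_{ij}}\,\gamma_{ij}^{-1}=\gamma_{ik}\,h_{ijk}^{\sigma_{ik}}\,\gamma_{ik}^{-1}.$$
This is a polynomial equation in $h_{ijk}$ over $F_i$. By the uniqueness in (2), it does not hold on all of $\mathcal G$. So $h_{ijk}$ is not generic over $F_i$, and (G2) and (G3) give
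$$b\le\nu(r-1). \tag{7}$$

We claim that
$$u_i+b\ge\frac{Kr}{2\nu+1}. \tag{8}$$
The link is $K$-connected, and deleting its $u_i$ unclassified nodes and $b$ crossing edges disconnects it. Hence $u_i+b\ge K$, which proves (8) for $r\le2\nu+1$.

For larger $r$, consider the graph formed on the classes by the crossing edges. By (7), its average degree is below $2\nu$. Turán's theorem gives a set of at least $r/(2\nu+1)>1$ classes with no crossing edge between them. Delete from the link the $u_i$ unclassified nodes, and the outer endpoint of each crossing edge that leaves a chosen class. Each chosen class is now a nonempty union of components, so toughness gives (8).

By (5), (7) and (8), we have $u_i\ge21\nu(r_i-1)$. Summing over $i$ completes this step.

*Step 2: $|U|\le10\nu R$.* Let $F$ be generated by all frames and by the $h_e$ with $e\notin U$. By (6), it also contains the entries of $x_e$ for $e\notin U$. Its transcendence degree is at most $\nu R+\nu(|E|-|U|)$.

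Give the edges of $G$ independent uniform times $t_e\in[0,1]$. Adjoin the pairs $(h_e,x_e)$, $e\in U$, to $F$ in order of increasing time, and let $\delta_e$ be the increase in transcendence degree at $e$. The final field contains the generic labeling $h$, so its transcendence degree is at least $\nu|E|$. Therefore
$$0\le\nu R+\sum_{e\in U}(\delta_e-\nu). \tag{9}$$

Fix $e=ij\in U$, and call $k\in C_{ij}$ *early* if $t_{ik},t_{jk}<t_{ij}$. For early $k$, the entries of $a_k$ and $a_k'$ are already in the field when $e$ is adjoined. Fix also two nodes that witness the incoherence of $e$. They are distinct, because $\langle a,a\rangle=D$ on $\mathcal G$.

Let $W$ be the event that both witnesses are early, and let $A$ be the event that fewer than $N$ nodes are early. We always have $\delta_e\le2\nu$. Outside $A$, the early $a_k$ span $\mathbb R^{D\times D}$. Lemma 2.2 with $y=h_{ij}$ and $y'=x_{ij}$ then gives $\delta_e\le\nu-\mathbf 1_W$. In all cases,
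$$\delta_e-\nu\le(\nu+1)\mathbf 1_A-\mathbf 1_W.$$

The event $W$ says that $e$ is the last of five given edges, so $\Pr(W)=1/5$. Given $t_e=t$, the number of early nodes is $\mathrm{Bin}(|C_{ij}|,t^2)$, so (5) gives $(\nu+1)\Pr(A)\le1/10$. Thus $\mathbb E(\delta_e-\nu)\le-1/10$. Taking expectations in (9) completes this step.

The two steps give $21\nu R\le2|U|\le20\nu R$, so $R=0$ and $U=\emptyset$. Every edge is coherent and every $\gamma_{ij}$ equals $I$. By (6), $x=h$ in the chosen gauge. ∎

We remark that the theorem fails for every even $D$, whatever the value of $K$. Place $n>3m$ nodes on a circle and join those at circular distance at most $m$. Each link consists of two $m$-cliques, and the edges between them include a matching of size $m-1$. So the graph is locally $K$-tough for $m>2K$.

Now multiply by $-I\in SO(D)$ the label of each edge that passes over the gap between $n$ and $1$. No 3-cycle product changes, but the trace along the cycle $1,2,\dots,n$ changes sign. For odd $D$, the same graph shows that genericity is needed: take $h\equiv I$ and use any nontrivial rotation in place of $-I$.

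### 2.4 Theory for Exact Recovery

From now on, $h$ is the error labeling (3). It is not generic on the clean edges, so we apply Theorem 2.4 to a set of bad edges. For $H\subseteq E$, let $H^+$ be the set of edges of $G$ whose endpoints have at least $N$ common neighbors in the graph $([n],H)$.

**Theorem 2.5.** *Let the $g_{ij}$, $ij\in E_b$, be independent with absolutely continuous distributions. Assume that*

1. *some $H\subseteq E_b$ is locally $K$-tough and satisfies $(H^+)^+=E$;*
2. *the clean graph $([n],E_g)$ is $2\nu$-edge-connected.*

*Then, almost surely, every minimizer of (4) gives $\widehat s_{ij}=s_{ij}^*$ for all $ij\in E$.*

*Proof.* Almost surely $(h_e)_{e\in E_b}$ is generic. Let $x$ be a minimizer. By Theorem 2.4, there are $\gamma_i\in\mathcal G$ such that $y_{ij}=\gamma_i^{-1}x_{ij}\gamma_j$ agrees with $h$ on $H$. Whenever $y=h$ on $ik$ and $jk$, (1) gives
$$\langle y_{ij}-h_{ij},\,h_{ik}h_{kj}\rangle=0. \tag{10}$$
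For $ij\in H^+$, this holds for a generic $N$-tuple of products $h_{ik}h_{kj}$. Hence $y=h$ on $H^+$.

It follows that every $ij\in E$ satisfies (10) for $N$ nodes $k$. If one of these cycles is good, then (10) reads $\operatorname{tr}y_{ij}=\operatorname{tr}h_{ij}$. Otherwise each product contains a bad edge of its own. The products are then generic by (G2), and $y_{ij}=h_{ij}$. In both cases,
$$\operatorname{tr}y_{ij}=\operatorname{tr}h_{ij}\qquad(ij\in E). \tag{11}$$

Suppose that the $\gamma_i$ take $r\ge2$ distinct values. By (11), $x_{ij}=I$ implies $\operatorname{tr}h_{ij}=\operatorname{tr}(\gamma_i^{-1}\gamma_j)$. On a clean edge this forces $\gamma_i=\gamma_j$. By assumption 2, at least $\nu r$ clean edges join nodes with different values, and all of them have $x_{ij}\ne I$.

On a bad edge, the same equation makes $h_{ij}$ nongeneric over the field generated by the matrices $\gamma_1^{-1}\gamma_l$, $l\in[n]$. This field has transcendence degree at most $\nu(r-1)$. By (G3), at most $\nu(r-1)$ bad edges have $x_{ij}=I$.

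The objective at $x$ is thus at least $|E_b|-\nu(r-1)+\nu r>|E_b|$. This is impossible, since $h$ is feasible with objective $|E_b|$. So all $\gamma_i$ are equal, and (11) gives $d(x_{ij},I)=s_{ij}^*$. ∎

Under UCM, (4) attains the optimal threshold.

**Theorem 2.6.** *Fix $\epsilon\in(0,1/2)$. Consider UCM with $p\ge1/n$ and $\epsilon\le q<1$, and let*
$$T=\max\left\{\frac{3}{2p^2},\ \frac1{p(1-q)}\right\}.$$

*(a) If $n/\log n\ge(1+\epsilon)T$, then w.h.p. every minimizer of (4) recovers all corruption levels exactly.*

*(b) If $n/\log n\le(1-\epsilon)T$, then every estimator based on $G$ and $\{d_{ij,k}\}$ recovers them exactly with probability $o(1)$.*

We use two known results.

- For fixed $k$, the graph $G(n,\theta)$ is w.h.p. $k$-connected if $n\theta\ge(1+\epsilon)\log n$. It w.h.p. has an isolated node if $n\theta\le(1-\epsilon)\log n$ (Erdős and Rényi, 1961).
- For each $c_0>0$ there is a constant $C$ with the following property. If $\Delta\ge\max(m\theta,c_0\log m)$, then the adjacency matrix $A$ of $G(m,\theta)$ satisfies $\|A-\mathbb EA\|\le C\sqrt\Delta$ with probability at least $1-m^{-3}$ (Lei and Rinaldo, 2015, Theorem 5.2).

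*Proof of (a).* The clean graph is distributed as $G(n,p(1-q))$, so assumption 2 of Theorem 2.5 holds w.h.p. We verify assumption 1.

The bad graph $B=([n],E_b)$ is distributed as $G(n,\theta)$ with $\theta=pq$. Put $\mu=n\theta^2$, so that $\mu\ge\epsilon^2np^2\ge\epsilon^2\log n$. Since $n\theta\ge\epsilon\sqrt n$, w.h.p. all degrees of $B$ lie in $[0.9n\theta,1.1n\theta]$. Let $L=\lceil100/\epsilon^2\rceil$.

*Step 1: w.h.p. every edge has $|C_{ij}|\ge2L+N$.* The expected number of exceptions is
$$O\big(n^{3/2}(np^2)^{2L+N}e^{-(1-o(1))np^2}\big).$$
This tends to zero because $np^2\ge\frac32(1+\epsilon)\log n$.

*Step 2: construction of $H$.* Call a pair of nodes *poor* if it has fewer than $\mu/2$ common neighbors in $B$. We claim that w.h.p.
$$|\{k\in C_{ij}:ik\text{ is poor}\}|<L\quad\text{for all ordered pairs }i\ne j. \tag{12}$$

Fix distinct $i,j,k_1,\dots,k_L$, and expose the status of all pairs that meet $\{i,j\}$. All $k_l$ lie in $C_{ij}$ with probability $p^{2L}$. If $i$ has degree at least $0.9n\theta$ in $B$, then at least $0.8n\theta$ of its $B$-neighbors lie outside $\{j,k_1,\dots,k_L\}$. The numbers of bad edges from $k_1,\dots,k_L$ to these neighbors are independent binomials with mean at least $0.8\mu$. By the Chernoff bound, each is below $\mu/2$ with probability at most $e^{-\mu/20}$. A union bound shows that (12) fails with probability at most
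$$o(1)+n^2\big(np^2e^{-\mu/20}\big)^L\le o(1)+n^2e^{-L\mu/40}=o(1).$$

Let $H$ consist of the bad edges that are not poor. By (12), a pair that is not poor has at least $\mu/2-2L\ge\mu/3$ common neighbors in $H$. So every edge of $H$ lies in at least $\mu/3$ 3-cycles of $H$, and $H^+$ contains every edge of $G$ that is not poor. Step 1 and (12) now give $(H^+)^+=E$.

*Step 3: w.h.p. the links of $H$ are $K$-tough.* Given its node set, the link of $i$ in $B$ is an Erdős–Rényi graph with edge probability $\theta$. Apply the spectral bound with $\Delta=1.1\mu$. When the degree of $i$ is in the range above, the failure probability is $O(n^{-3/2})$. So w.h.p. the bound holds for all $i$.

The link of $i$ in $H$ is obtained by passing to an induced subgraph and deleting the poor edges. By (12), the deleted edges form a graph of maximum degree less than $L$. The adjacency matrix $A$ of this link therefore satisfies
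$$\|A-\theta\mathbf 1\mathbf 1^\top\|\le\lambda,\qquad\lambda=C\sqrt{1.1\mu}+L+1.$$

Suppose that deleting a node set $S$ from this link leaves $c\ge2$ components. Let $X$ be the union of the $\lfloor c/2\rfloor$ smallest ones and $Y$ the union of the others. Then $|Y|\ge|X|\ge c/3$. No edge joins $X$ to $Y$, so $\theta|X||Y|\le\lambda\sqrt{|X||Y|}$, and hence $\theta|X|\le\lambda$.

Each node of $X$ has at least $\mu/3$ neighbors in the link, all in $X\cup S$. Thus
$$\frac\mu3|X|\le\mathbf 1_X^\top A\,\mathbf 1_{X\cup S}\le(\theta|X|+\lambda)(|X|+|S|)\le2\lambda(|X|+|S|).$$
Since $\mu/\lambda\to\infty$, this gives $|S|\ge Kc$ for large $n$. Theorem 2.5 now applies. ∎

*Proof of (b).* Suppose first that $np^2\le\frac32(1-\epsilon)\log n$. Let $Z$ count the bad edges that lie in no 3-cycle. Then $\mathbb EZ\sim\binom n2pq\,e^{-np^2}$. This is $\Omega(n)$ if $np^2\le1$, and $\Omega(n^{3\epsilon/2})$ otherwise. Two distinct pairs are both counted with probability at most
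$$(pq)^2(1-2p^2+p^3)^{n-4}\sim(pq)^2e^{-2np^2}.$$
By Chebyshev's inequality, $Z>0$ w.h.p. Given $(E_g,E_b)$, the corruption level of such an edge is independent of the inconsistencies, and its distribution has no atoms. It is therefore recovered with probability zero.

In the remaining case, $np^2>\frac34\log n$ and $np(1-q)\le(1-\epsilon)\log n$. Then w.h.p. some node $i$ has at least one edge and no clean edge. Condition on such $(E_g,E_b)$. Replace $h_{ij}$ by $\gamma h_{ij}$ for all neighbors $j$, where $\gamma$ is a single independent Haar element. This preserves the distribution of $h$ and the values of all inconsistencies. Given the original $h$, the new level $d(\gamma h_{ij},I)$ has no atoms, so again it is recovered with probability zero. ∎

The last obstruction also applies to the full measurements, which carry no information on $g_i^*$ for such a node. Thus, for $np^2\ge(\frac32+\epsilon)\log n$, the two inputs have the same threshold in $q$.

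For example, take $p=n^{-0.4}$ and $1-q=2n^{-0.6}\log n$. An edge has a good cycle with probability at most $4\log^2n/n$, yet (4) w.h.p. recovers every corruption level.

### 2.5 Computational Complexity

We do not know how to solve (4) efficiently. On dense graphs, however, Theorem 2.4 can be applied to subgraphs of bounded size. We count as one operation an exact arithmetic step, a comparison, or the extraction of a real root of a polynomial of bounded degree.

**Corollary 2.7.** *For each $\epsilon\in(0,1/2)$ there are $\kappa>0$ and an algorithm with input $(G,\{d_{ij,k}\})$ that uses $n^{O(1)}$ operations and has the following property. Under UCM with $q\ge\epsilon$, $p\ge n^{-\kappa}$ and $np(1-q)\ge n^\epsilon$, it w.h.p. recovers all corruption levels exactly.*

*Proof.* Let $\ell=\lceil1/\epsilon\rceil+1$, $m=K(\ell+1)+1$ and $\kappa=1/(2m^2)$. Call a cycle *short* if its length is at most $\ell+1$. We first compute the inconsistencies of all short cycles.

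For a short cycle with node set $X$, try every set $Z$ of $m$ other nodes. Test whether all labelings of $G[X\cup Z]$ with the given 3-cycle inconsistencies assign the same inconsistency to the cycle, and if so compute it. This is a semialgebraic problem of bounded size, so Tarski's quantifier elimination solves it in $O(1)$ operations. A value obtained in this way is correct, because $h$ is one of these labelings.

We show that some $Z$ passes the test. Split the nodes outside $X$ into $\Omega(n)$ disjoint $m$-sets. Independently for each such $Z$, all pairs inside $Z$ and between $Z$ and $X$ are bad edges with probability at least $(pq)^{m^2}=\Omega(n^{-1/2})$. By a union bound, w.h.p. every $X$ with $|X|\le\ell+1$ has such a $Z$.

These bad edges form a locally $K$-tough graph. Each of them lies in at least $m-1$ 3-cycles. Each link is complete, or can be disconnected only by deleting $m-1$ nodes of $Z$, which leaves at most $\ell+1$ components. Theorem 2.4, followed by (10) for the edges inside $X$, determines the labeling of $G[X\cup Z]$ up to gauge. So this $Z$ passes the test.

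Next, split the clean edges at random into two graphs, each distributed as $G(n,\theta)$ with $\theta=p(1-q)/2$. Since $\theta^\ell n^{\ell-1}-2\log n\to\infty$, both have diameter at most $\ell$ w.h.p. (Bollobás, 1981). Any given edge of $G$ is absent from one of them. Hence every edge lies on a short cycle whose other edges are clean.

Almost surely, no cycle with a bad edge is consistent. The clean edges are therefore exactly those on short cycles of inconsistency zero. Finally, $s_{ij}^*$ is the inconsistency of any short cycle through $ij$ whose other edges are clean. ∎

## 3. Conclusion

For $SO(D)$ with odd $D\ge3$, the 3-cycle inconsistencies determine generic measurements up to gauge on every locally tough graph. Applying this to the outliers gives the sharp threshold for recovering corruption levels from the input of DESC. The requirement $p^{-2}$ is unavoidable for this input, but it does not multiply the cost of corruption, and the correct exponent of $(1-q)^{-1}$ is one.

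Our results have limitations. Like the exact recovery theory of DESC, they assume noiseless clean edges, and we prove no stability bound. The outliers must be generic, so adversarial values are not covered. The constant $K$ and the exponent in Corollary 2.7 are far too large for practical use.

Three questions remain open. The first is whether an efficient algorithm can reconstruct the measurements from their inconsistencies for $p$ near $n^{-1/2}$. The second is whether high connectivity of the links can replace toughness in Theorem 2.4. The third is whether Theorem 2.6 holds for even $D$, where the counterexample in §2.3 shows that a proof through rigidity must use the global topology of the graph.
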